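# A Short Proof of the Margin Bound for Localized Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalization bound of Meir, El-Yaniv and Ben-David for mixtures of experts with Lipschitz gating functions. The main step exchanges the training examples for random signs, one at a time, and acts directly on the zero-one losses. No covering numbers, sparse approximation of convex combinations, second sample or surrogate loss are needed. The only results quoted are Sauer's lemma and McDiarmid's inequality. The bound obtained has explicit constants and one logarithmic factor fewer than the original.

## 1 INTRODUCTION

The error of a weighted vote of classifiers can be bounded through its margins on the training data, whatever the number of voters (Schapire et al. [13], Schapire and Singer [14]). Meir, El-Yaniv and Ben-David [10] showed that this remains true when the weights vary smoothly with the input. Their Theorem 1 concerns experts from a class of pseudo-dimension $d_p$, combined by $L$-Lipschitz weight functions on $[0,1]^d$ which are bounded below by $a>0$. It states that, with probability at least $1-\delta$ over a sample $S$ of size $m\ge d_p$, all such mixtures $f$ and all $\eta>0$ satisfy

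$$\mathbf P_D[Yf(X)\le 0]\le \mathbf P_S[Yf(X)\le\eta]+O\left(\frac1{\sqrt m}\left(\frac{d_p(L/\eta)^d\log^2(m/d_p)}{\eta^2}+\log\frac1\delta\right)^{1/2}\right).\tag{1}$$

The proof in [10] freezes the weights on small cubes, and then applies the theory of sloppy covers from [13, 14] to the frozen mixtures. Today one could instead treat the frozen mixtures by the method of Koltchinskii and Panchenko [6], which calls for a ramp loss, symmetrization, the contraction inequality and an entropy estimate.

In this work we keep the cubes and replace the rest with a direct argument. If one classifier errs on an example while another has margin above $\eta$ there, then the two differ by more than $\eta$, and their frozen versions still differ by more than $\eta/2$. We show that this fact alone bounds the expected generalization gap by the correlation of the frozen mixtures with random signs. On each cube, that correlation is no larger than for a single expert.

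Section 2 contains the complete proof. Section 3 compares it with earlier arguments and identifies the ideas taken from them, and Section 4 closes with a brief discussion.

## 2 A GENERALIZATION BOUND FOR SMOOTHLY GATED MIXTURES

We first fix notation. Let $D$ be a distribution on $[0,1]^d\times\{-1,+1\}$, and let $S=((X_i,Y_i))_{i=1}^m$ consist of independent draws from $D$. We write $\mathbf P_D$ for probability under $D$, $\mathbf P_S$ for frequency in $S$, and $I(E)$ for the indicator of $E$. The variables $\sigma,\sigma_1,\sigma_2,\dots$ are uniform random signs, independent of each other and of the data. Logarithms are natural, and $\mathrm{sgn}(0)=+1$. As usual, all functions and suprema are assumed measurable. For the suprema this is automatic when the classes are countable.

**Definition 1** *Let $\mathcal H$ be a class of functions from $[0,1]^d$ to $[-1,1]$, and $\mathcal A$ a class of positive functions on $[0,1]^d$. The class of mixtures is*

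$$\mathrm{co}_{\mathcal A}(\mathcal H)=\left\{\frac{\sum_{j=1}^n\alpha_j h_j}{\sum_{j=1}^n\alpha_j}\ :\ \alpha_j\in\mathcal A,\ h_j\in\mathcal H,\ n\in\mathbb N\right\}.$$

**Definition 2** *The pseudo-dimension of $\mathcal H$ is the largest $p$ for which there are points $x_1,\dots,x_p$ and reals $r_1,\dots,r_p$ such that the vectors $(\mathrm{sgn}(h(x_i)-r_i))_{i\le p}$, $h\in\mathcal H$, exhaust $\{-1,+1\}^p$.*

Two classical results will be used.

**Lemma 1 (Sauer [12])** *Let $V\subseteq\{-1,+1\}^n$ and $p\ge1$, and suppose that there are no $p+1$ coordinates on which $V$ displays all sign patterns. Then $|V|\le\sum_{j\le p}\binom nj$. In particular, $|V|\le(em/p)^p$ for every $m\ge\max(n,p)$.*

**Lemma 2 (McDiarmid [9])** *Let $\Phi$ be a function of $m$ independent random variables which changes by at most $1/m$ when any one of them is changed. Then, with probability at least $1-\delta$,*

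$$\Phi\le\mathbb E\Phi+\sqrt{\log(1/\delta)/(2m)}.$$

The next lemma is the main step. For a class $\mathcal F$ of $[-1,1]$-valued functions, set

$$\Delta_\eta=\sup_{f\in\mathcal F}\big\{\mathbf P_D[Yf(X)\le0]-\mathbf P_S[Yf(X)\le\eta]\big\}.$$

**Lemma 3** *Let $\eta>0$, and suppose that each $f\in\mathcal F$ is assigned a function $\tilde f$, independently of the sample, with $|f-\tilde f|\le\eta/4$ everywhere. Then*

$$\mathbb E\Delta_\eta\le\frac4{\eta m}\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\sigma_i\tilde f(X_i).$$

**Proof** For all $f,g\in\mathcal F$ and every example $(x,y)$,

$$I(yf(x)\le0)-I(yg(x)\le\eta)\le\tfrac2\eta\,|\tilde f(x)-\tilde g(x)|.\tag{2}$$

Indeed, the left side is positive only if $yf(x)\le0$ and $yg(x)>\eta$. It then equals $1$, while $|\tilde f(x)-\tilde g(x)|>\eta/2$.

Write $R(f)=\mathbf P_D[Yf(X)\le0]$. For any bounded $u:\mathcal F\to\mathbb R$ and a single example $(X,Y)\sim D$,

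$$\begin{aligned}
&\mathbb E\sup_f\big\{u(f)+R(f)-I(Yf(X)\le\eta)\big\}\\
&\quad\le\sup_f\Big\{\tfrac{u(f)}2+R(f)\Big\}+\mathbb E\sup_g\Big\{\tfrac{u(g)}2-I(Yg(X)\le\eta)\Big\}\\
&\quad\le\mathbb E\sup_{f,g}\Big\{\tfrac{u(f)+u(g)}2+I(Yf(X)\le0)-I(Yg(X)\le\eta)\Big\}\\
&\quad\le\mathbb E\sup_{f,g}\Big\{\tfrac{u(f)+u(g)}2+\tfrac2\eta\big(\tilde f(X)-\tilde g(X)\big)\Big\}\\
&\quad=\mathbb E\sup_f\Big\{u(f)+\tfrac4\eta\,\sigma\tilde f(X)\Big\}.
\end{aligned}\tag{3}$$

The second inequality is $\sup\mathbb E\le\mathbb E\sup$. The third is (2), where the absolute value can be dropped because $u(f)+u(g)$ is symmetric in $f$ and $g$. In the final equality, the supremum over $f$ accounts for $\sigma=+1$ and that over $g$ for $\sigma=-1$.

For $0\le r\le m$, let

$$T_r=\mathbb E\sup_f\Big\{\tfrac4\eta\sum_{i\le r}\sigma_i\tilde f(X_i)+\sum_{i>r}\big(R(f)-I(Y_if(X_i)\le\eta)\big)\Big\}.$$

For $r\ge1$, condition on the variables of index $i\ne r$ and apply (3), with $u(f)$ the sum of the terms of index $i\ne r$. This gives $T_{r-1}\le T_r$. Hence $m\,\mathbb E\Delta_\eta=T_0\le T_m$. ■

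We also need the correlation of a single expert with random signs. From now on $\mathcal H$ has pseudo-dimension $d_p$, where $1\le d_p\le m$, and

$$B=d_p\log(em/d_p)\ge1.$$

**Lemma 4** *For any points $x_1,\dots,x_n$ with $0\le n\le m$,*

$$\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_ih(x_i)\le\sqrt{2nB}.$$

**Proof** We may assume $n\ge1$. For a fixed real $t$, let $V_t$ be the set of vectors $(\mathrm{sgn}(h(x_i)-t))_{i\le n}$, $h\in\mathcal H$, and let $M_t=\max_{v\in V_t}\sum_i\sigma_iv_i$. Definition 2 and Lemma 1 give $|V_t|\le e^B$. By Jensen's inequality, for $\lambda>0$,

$$e^{\lambda\mathbb EM_t}\le\sum_{v\in V_t}\mathbb Ee^{\lambda\sum_i\sigma_iv_i}=|V_t|(\cosh\lambda)^n\le e^{B+n\lambda^2/2}.$$

Taking $\lambda=\sqrt{2B/n}$ yields $\mathbb EM_t\le\sqrt{2nB}$. Since $h(x)=\frac12\int_{-1}^1\mathrm{sgn}(h(x)-t)\,dt$, the supremum in the lemma is at most $\frac12\int_{-1}^1M_t\,dt$. Taking expectations completes the proof. ■

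**Theorem 1** *Let $\mathcal H$ have pseudo-dimension $d_p$, with $m\ge d_p\ge1$, and let $0<\delta<1$. Suppose that every $\alpha\in\mathcal A$ satisfies $\alpha\ge a>0$ and $|\alpha(x)-\alpha(x')|\le L\|x-x'\|_\infty$. Then with probability at least $1-\delta$, for all $f\in\mathrm{co}_{\mathcal A}(\mathcal H)$ and all $\eta>0$,*

$$\mathbf P_D[Yf(X)\le0]\le\mathbf P_S[Yf(X)\le\eta]+\frac{13}\eta\sqrt{\Big(1+\frac{8L}{a\eta}\Big)^d\,\frac{d_p\log(em/d_p)}m}+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

**Proof** Take $\mathcal F=\mathrm{co}_{\mathcal A}(\mathcal H)$, and consider first a fixed $\eta$. Put $q=\lfloor4L/(a\eta)\rfloor+1$, and divide $[0,1]^d$ into $q^d$ disjoint cubes of side $1/q$. Let $\bar x$ be the center of the cube containing $x$, so that $\|x-\bar x\|_\infty\le1/(2q)$. For each $f\in\mathcal F$ fix a representation as in Definition 1, and set

$$\tilde f(x)=\sum_{j=1}^n\alpha_j(\bar x)h_j(x)\Big/\sum_{j=1}^n\alpha_j(\bar x).$$

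Since $\sum_j\alpha_j(x)(h_j(x)-f(x))=0$,

$$|\tilde f(x)-f(x)|=\frac{\big|\sum_j(\alpha_j(\bar x)-\alpha_j(x))(h_j(x)-f(x))\big|}{\sum_j\alpha_j(\bar x)}\le\frac{n\cdot\frac L{2q}\cdot2}{na}\le\frac\eta4 ,$$

so Lemma 3 applies. On each cube $Q$, the function $\tilde f$ is a convex combination of members of $\mathcal H$ with constant coefficients. Therefore

$$\sum_{i=1}^m\sigma_i\tilde f(X_i)\le\sum_Q\ \sup_{h\in\mathcal H}\sum_{i:X_i\in Q}\sigma_ih(X_i).$$

Let $m_Q$ be the number of indices $i$ with $X_i\in Q$. Lemma 3, Lemma 4 (conditionally on $S$) and the Cauchy–Schwarz inequality give

$$\mathbb E\Delta_\eta\le\frac4{\eta m}\,\mathbb E\sum_Q\sqrt{2m_QB}\le\frac4\eta\sqrt{\frac{2q^dB}m}.\tag{4}$$

It remains to treat all margins at once. Changing one example changes $\Delta_\eta$ by at most $1/m$. Apply Lemma 2 and (4) with margin $1/k$ and failure probability $2^{-k}\delta$, for $k=1,2,\dots$. With probability at least $1-\delta$, for every $k$,

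$$\begin{aligned}
\Delta_{1/k}&\le4k\sqrt{\frac{2(1+4kL/a)^dB}m}+\sqrt{\frac{k\log2+\log(1/\delta)}{2m}}\\
&\le\frac{13k}2\sqrt{\frac{(1+4kL/a)^dB}m}+\sqrt{\frac{\log(1/\delta)}{2m}},
\end{aligned}$$

where we used $B\ge1$ and $4\sqrt2+\sqrt{(\log2)/2}<13/2$. Given $0<\eta<1$, take $k=\lceil1/\eta\rceil$. Then $\Delta_\eta\le\Delta_{1/k}$ and $k\le2/\eta$, which gives the stated bound. For $\eta\ge1$ the bound is trivial, because $\mathbf P_S[Yf(X)\le\eta]=1$. ■

**Remark 1** Theorem 1 contains (1) at full strength. For $L\ge\eta$ and $m\ge2d_p$,

$$\Big(1+\frac{8L}{a\eta}\Big)^d\le\Big(1+\frac8a\Big)^d\Big(\frac L\eta\Big)^d,\qquad\log\frac{em}{d_p}\le4\log^2\frac m{d_p},$$

and (1) follows as printed. The implied constant depends only on $a$ and $d$. The same dependence is present in [10], where a count of $(L/a\eta)^d$ cubes enters the bound as $(L/\eta)^d$. For all remaining values of the parameters, Theorem 1 gives (1) with $L/\eta$ and $\log(m/d_p)$ read as being at least $1$.

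This reading is necessary. Let $D$ be uniform on $4p$ points, all labelled $+1$. Let $\mathcal H$ consist of the functions equal to $+1$ on at most $p$ of these points and to $-1$ elsewhere, so that $d_p=p$, and let $\mathcal A=\{1\}$. If $p\le m\le2p$, the expert which is positive exactly on $X_1,\dots,X_p$ has error at least $3/4$, and empirical margin error at most $1/2$ at $\eta=1/2$. Yet the remainder in (1), taken literally, tends to zero as $p\to\infty$, both for $m=p$, $L=1$ and for $m=2p$, $L=1/p$.

**Remark 2** The remaining logarithm can be removed by quoting a deeper result. Chaining shows that $\mathbb E\max_{v\in V}\sum_i\sigma_iv_i\le C\sqrt{np}$ for every $V$ as in Lemma 1, with $C$ an absolute constant (see [16], Section 8.3). Using this for $M_t$ in Lemma 4 replaces $B$ by a constant multiple of $d_p$ throughout.

## 3 RELATION TO EARLIER PROOFS

The idea of freezing the weights at the centers of cubes belongs to [10]. The proof given there then invokes its Corollary 4, which rests on three components. The first is a product rule for sloppy covers (Lemma 3 and Corollaries 1 and 2 of [10]). The second is a sloppy cover of the convex hull, built in [14] from a cover of $\mathcal H$ by sampling voters at random, whose number must then be tuned. The third is a double-sample theorem for such covers [13]. None of these, nor any cover of a function class, appears in Section 2.

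We have not found a later proof of (1) in print. The shortest route we know through standard results is to apply the method of [6] to the frozen mixtures. One inserts a ramp function between the two indicators, shifted to absorb the freezing error. One then symmetrizes with a second sample, and removes the ramp by the contraction inequality. Finally, one bounds the Rademacher average of $\mathcal H$, customarily through covering numbers [4]. Lemma 3 replaces the ramp, the symmetrization and the contraction together, and its proof is about as long as that of the contraction inequality alone. Lemma 4 replaces the covering estimate. Our two quoted results add nothing to what that route requires, since it also uses McDiarmid's inequality and its covering estimates rest on Sauer's lemma.

Several ingredients are borrowed. Treating one coordinate at a time through a supremum over pairs is the device behind the contraction inequality of Ledoux and Talagrand [7], in the form given by Meir and Zhang [11]. The use of the gap between the thresholds $0$ and $\eta$ to absorb an approximation error appears in Bartlett [3]. The fact that convex combinations do not increase correlation with random signs is central to [6]. Lemma 4 combines two standard tools, integration over thresholds (e.g., Vapnik [15]) and Massart's bound for finite classes [8]. Our contribution is the observation that the pairing device applies directly to the two *different* zero-one losses, through (2) and (3), together with the resulting proof of (1). We are not aware of an earlier appearance of this step.

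Three related papers prove bounds of a different kind. Azran and Meir [2] obtain Rademacher bounds for hierarchical mixtures, which involve the sum of the complexities of the experts. Akretche, LeBlanc and Marchand [1] compare the gate with its value at a single reference point. Their bounds concern a randomly selected expert, multiply the empirical risk by a factor depending on the gate, and grow logarithmically with the number of experts. Høgsgaard [5] also passes from a margin gap to a Rademacher average without a ramp, by means of a second sample and a shattering argument. His bound is sharp, and applies to votes with constant weights and zero empirical margin error.

## 4 DISCUSSION

The margin bound for localized boosting follows from a one-example exchange inequality and a count of sign patterns, with a slightly better rate than was first stated. The geometry of $[0,1]^d$ enters only through the number of cubes. The same proof therefore works on any totally bounded metric space, with $q^d$ in (4) replaced by the number of balls of radius $a\eta/(8L)$ needed to cover the space.

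One question is left open. Like the proof in [10], ours lets the mixture be chosen independently on each cube, although the Lipschitz condition ties neighboring cubes together. It would be of interest to determine the optimal joint dependence on $d_p$, $L/a$ and $\eta$.
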